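\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\ff}{\mathfrak f}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}

\title{A priori error bounds for balanced truncation of stochastic systems with dissipative polynomial drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balanced truncation for controlled stochastic differential equations with a dissipative drift of polynomial growth. Earlier a priori error bounds require a one-sided Lipschitz property in the inner products of both Gramians. We show that, for the standard cubic examples, this keeps the Hankel singular values (HSVs) from decaying. We then prove an a priori bound that needs this property for the observability Gramian only. The reachability Gramian merely has to be monotone on average along the solutions. If the noise has enough moments, the error is of order $\sqrt{\sigma_{r+1}}$, where $\sigma_{r+1}$ is the largest truncated HSV. For Wiener noise and bounded controls, it is of order $\sigma_{r+1}$ up to a logarithm. For boundary controlled reaction diffusion equations on an interval, with analytic multiplicative Wiener noise and $n$ grid points, we construct such Gramians for all square integrable controls at once. They guarantee accuracy $n^{-a}$ with $O(\log^2n)$ states. For the spatial mean as output and $a\ge4$, this order is optimal among projection methods.
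\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large system of differential equations by a small one with almost the same input-output behaviour. Balanced truncation (BT) \cite{moore} does so by means of two Gramians. For linear systems, its error is at most twice the sum of the truncated Hankel singular values (HSVs) \cite{glover}. This bound is useful because the HSVs of linear parabolic problems decay very fast \cite{opmeer,penzl}. The bound carries over to deterministic nonlinear systems if the vector field is odd and both Gramians satisfy incremental inequalities \cite{besselink}, see also \cite{kawano}. Quadratic bilinear systems are treated through series expansions in \cite{redtree}.
\smallskip

For linear stochastic differential equations (SDEs), the BT bound can be found in \cite{bdc}. Redmann \cite{red} introduced BT for SDEs with nonlinear drift, motivated by discretized reaction diffusion equations. His main result \cite[Theorem 6.1]{red} bounds the error by the truncated HSVs and by additional ``one-sided Lipschitz gaps''. These are evaluated along the solutions of all reduced systems of orders $r,\dots,n$, so that they are not known in advance. They can be dropped for global one-sided Lipschitz Gramians \cite[Corollary 6.2]{red}. For the more flexible average monotonicity Gramians, \cite[Remark 6.3]{red} offers a heuristic argument, and their availability with fast HSV decay is supported by experiments. The extension \cite{redfull} to fully nonlinear SDEs again relies on point symmetry and on incremental inequalities for both Gramians.
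\smallskip

The goal of this paper is an a priori bound that becomes small for such reaction diffusion equations. We obtain the following results.
\begin{itemize}
\item Global one-sided Lipschitz Gramians cannot achieve this. For componentwise dissipative polynomials they are diagonal. In the test problem of \cite{red}, with a nonnegative shift as used there, all their HSVs are at least $1/(4\sqrt2)$ (Propositions \ref{rigid} and \ref{nodecay}).
\item Suppose that the drift is one-sided Lipschitz and dissipative of degree $\nu$ in the inner product of the observability Gramian, and that the noise has $\nu+1$ moments. Then average monotonicity Gramians give a bound of order $\sqrt{\sigma_{r+1}}$ without gap terms. For Wiener noise and bounded controls, it is linear in $\sigma_{r+1}$ up to a logarithm (Theorem \ref{main}). No pointwise condition links the nonlinearity to the reachability Gramian.
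\item For one-dimensional boundary controlled reaction diffusion equations with analytic multiplicative Wiener noise, we construct such Gramians for all $L^2$ controls. Up to a power of $n$, the error decays like $\exp(-b\min\{r/\log n,r^{2/3}\})$ (Theorem \ref{decay}). For the spatial mean as output, the exponent $r/\log n$ has the best possible order (Theorem \ref{lower}).
\end{itemize}
Several of our tools are classical. The error is split as in the analysis of Galerkin methods \cite{kv}. Interior bounds that ignore the boundary data go back to Keller and Osserman \cite{keller,osserman}, see \cite{mw} for stochastic equations. We also use the reflection argument of \cite{brandt}, the induction over shrinking domains of \cite{mn}, and the geometric meshes and weighted analytic norms of $hp$ approximation \cite{bg,gb}.
\smallskip

Section \ref{sec:setting} fixes the setting. Section \ref{sec:gram} discusses the Gramians and Section \ref{sec:rom} the reduced system. The general error bound is proved in Section \ref{sec:error} and applied to reaction diffusion equations in Section \ref{sec:rd}. The appendices contain the moment and regularity estimates.

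\section{Setting and notation}\label{sec:setting}

On a filtered probability space satisfying the usual conditions, let $M$ be an $\R^d$-valued L\'evy process with respect to the filtration, with mean zero and $\E[M(t)M(t)^\top]=Kt$, $K=(k_{ij})$. We consider
\begin{equation}\label{sys}
dx=[Ax+Bu+f(x)]\,dt+\sum_{i=1}^dN_ix(t-)\,dM_i,\qquad x(0)=0,\qquad y=Cx,
\end{equation}
for $t\in[0,T]$, where $x(t)\in\R^n$ and $f$ is locally Lipschitz with $f(0)=0$. The control belongs to the space $L^2_T$ of progressively measurable processes with $\E\int_0^T|u|^2dt<\infty$. Under the one-sided Lipschitz condition \eqref{Q2} below, \eqref{sys} and its balanced truncations have unique global solutions \cite{gk}.

We write $|\cdot|$ for the Euclidean norm and $\langle v,z\rangle_X=v^\top Xz$. The associated norm and operator norm are denoted by $|\cdot|_X$. Given constants $c_1,c_2$, we set
\[
\cL(X)=(A+c_1I)^\top X+X(A+c_1I)+\sum_{i,j=1}^dk_{ij}N_i^\top XN_j,\qquad c_0=2(c_2-c_1).
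\]
We fix $c\ge\max\{0,c_0\}$ and define, with $1/0=\infty$,
\[
\|v\|_X^2=\E\int_0^T\e^{c(T-t)}|v(t)|_X^2\,dt,\qquad \|v\|=\|v\|_I,\qquad \tau=\min\Big\{T,\frac1{c-c_0}\Big\}.
\]
The choice $c=\max\{0,c_0\}$ gives the norm of \cite[Theorem 6.1]{red}. If $c_1>c_2$, this is the plain $L^2$ norm and $\tau$ stays bounded as $T\to\infty$.

We always take expectations in It\^o's formula in the following way. Let a process $\Psi\ge0$ with $\Psi(0)=0$ be the integral of a drift plus a local martingale. If the drift is at most $\alpha-\alpha'$, with $\alpha$ integrable and $\alpha'\ge0$, then
\[
\E\Psi(t)+\E\int_0^t\alpha'\,ds\le\E\int_0^t\alpha\,ds.
\]
This follows from localization, Fatou's lemma and dominated convergence.

\section{Gramians and dominant subspaces}\label{sec:gram}

\subsection{Rigidity of one-sided Lipschitz Gramians}

All Gramians in this paper are matrices $P,Q>0$ with
\begin{equation}\label{lmi}
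\cL(P^{-1})\le-P^{-1}BB^\top P^{-1},\qquad \cL(Q)\le-C^\top C.
\end{equation}
The HSVs $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$. The global one-sided Lipschitz Gramians of \cite{red} satisfy in addition, for all $x,z\in\R^n$,
\begin{align}
\langle x-z,f(x)-f(z)\rangle_Q&\le c_2|x-z|_Q^2,\label{Q2}\\
\langle x+z,f(x)+f(z)\rangle_{P^{-1}}&\le c_2|x+z|_{P^{-1}}^2.\label{plus}
\end{align}
Asking for both inequalities leaves very little freedom.

\begin{prop}\label{rigid}
Let $n\ge2$ and let $P,Q>0$ satisfy \eqref{Q2} and \eqref{plus}.
\begin{itemize}
\item[(a)] If $f(x)_j=\ff(x_j)$ for a polynomial $\ff$ of odd degree at least three with negative leading coefficient, then $P$ and $Q$ are diagonal.
\item[(b)] If $f(x)=x-|x|^2x$, then $\sigma_1\le14\sigma_n$.
\end{itemize}
\end{prop}
\begin{proof}
We insert $z=-x+\epsilon v$ into \eqref{plus}, divide by $\epsilon$ and let $\epsilon\downarrow0$. This shows that $f$ is odd, so that $P^{-1}$ satisfies \eqref{Q2} as well. Consequently, $v^\top Xf'(x)v\le c_2v^\top Xv$ for $X\in\{P^{-1},Q\}$ and all $x,v$.

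(a) Choose $x=se_j$ with the $j$th unit vector $e_j$ and let $s\to\infty$. As $\ff'(s)\to-\infty$, we find $(v^\top Xe_j)(v^\top e_j)\ge0$ for all $v$. Hence, $Xe_j$ is a multiple of $e_j$.

(b) Letting $x$ tend to infinity along a unit vector $\xi$ gives $v^\top Xv+2(\xi^\top Xv)(\xi^\top v)\ge0$. Minimizing over $\xi$ yields $2v^\top Xv\ge|v||Xv|$. Let $\lambda_\pm$ be the extreme eigenvalues of $X$, with orthonormal eigenvectors $v_\pm$. The choice $v=\sqrt{\lambda_+}v_-+\sqrt{\lambda_-}v_+$ leads to $4\sqrt{\lambda_+\lambda_-}\ge\lambda_++\lambda_-$. So $P$ and $Q$ have condition numbers at most $7+4\sqrt3<14$, which implies the claim.
\end{proof}

This covers all three nonlinearities in \cite[Example 2.1]{red}. The same conclusions hold for the Gramians behind the error bounds of \cite{besselink,redfull}. Indeed, for \eqref{sys} their defining inequalities imply \eqref{Q2} for both $Q$ and $P^{-1}$, with some $c_2$.

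\subsection{Admissible Gramians}

We keep \eqref{Q2} and give up \eqref{plus}.

\begin{defn}\label{adm}
A pair $P,Q>0$ is called admissible for $\cU\subseteq L^2_T$ if \eqref{lmi} and \eqref{Q2} hold and if the solution of \eqref{sys} satisfies
\begin{equation}\label{P2}
\E\int_0^t\langle x,f(x)\rangle_{P^{-1}}\,ds\le c_2\,\E\int_0^t|x|_{P^{-1}}^2\,ds\qquad\text{for all }t\in[0,T],\ u\in\cU.
\end{equation}
\end{defn}

These are exactly the average monotonicity Gramians of \cite[Definition 4.5]{red} that satisfy \eqref{Q2}. Global one-sided Lipschitz Gramians are admissible for $L^2_T$. If $f$ has the Euclidean one-sided Lipschitz constant $c_2$ and $\cL(I)<0$, then $Q$ can be a large multiple of $I$. The decay of the HSVs must then come from $P$.

We say that $f$ is \emph{dissipative of degree} $\nu\in\mathbb N$ if there are $a_0,a_1>0$ such that, for all $x,z$,
\begin{equation}\label{growth}
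\begin{aligned}
|f(x)-f(z)|_Q&\le a_0\big(1+\max\{|x|_Q,|z|_Q\}^{\nu-1}\big)|x-z|_Q,\\
\langle x,f(x)\rangle_Q&\le a_0|x|_Q^2-a_1|x|_Q^{\nu+1}.
\end{aligned}
\end{equation}
If $Q$ is a multiple of $I$, this holds for the functions in Proposition \ref{rigid}. For $\nu=1$ it means that $f$ is globally Lipschitz. The next lemma is an integrated form of \cite[Theorem 4.7]{red}.

\begin{lem}\label{reach}
Let $(P,Q)$ be admissible for $\cU$, let \eqref{growth} hold and let $\E|M(T)|^{\nu+1}<\infty$. Then $\|x\|_{P^{-1}}\le\sqrt\tau\,\|u\|$ for $u\in\cU$.
\end{lem}
\begin{proof}
By \eqref{lmi}, the drift of $|x|^2_{P^{-1}}$ is at most
\[
|u|^2-|B^\top P^{-1}x-u|^2-2c_1|x|_{P^{-1}}^2+2\langle x,f(x)\rangle_{P^{-1}}.
\]
This is integrable by Lemma \ref{moments}. By \eqref{P2}, $\phi(t)=\E|x(t)|_{P^{-1}}^2$ satisfies
\[
\phi(t)\le\E\int_0^t|u|^2ds+c_0\int_0^t\phi\,ds.
\]
Since $c\ge\max\{0,c_0\}$, Gronwall's lemma gives $\e^{c(T-t)}\phi(t)\le\|u\|^2$, and so $\|x\|^2_{P^{-1}}\le T\|u\|^2$. Integrating the same inequality against the measure $\delta_T+c\,\e^{c(T-t)}dt$ gives $c\|x\|_{P^{-1}}^2\le\|u\|^2+c_0\|x\|_{P^{-1}}^2$.
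\end{proof}

\section{The reduced order model}\label{sec:rom}

We use the reduced system of \cite[Section 5]{red}. Let $S$ be a balancing transformation, that is, $SPS^\top=S^{-\top}QS^{-1}=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $V$ and $W$ consist of the first $r<n$ columns of $S^{-1}$ and $S^\top$. The reduced system is
\begin{equation}\label{rom}
dx_r=W^\top[AVx_r+Bu+f(Vx_r)]\,dt+\sum_{i=1}^dW^\top N_iVx_r(t-)\,dM_i,\qquad y_r=CVx_r,
\end{equation}
with $x_r(0)=0$. The matrix $\Pi=VW^\top$ is a $Q$-orthogonal projection, and
\begin{equation}\label{tail}
|(I-\Pi)v|_Q^2=\sum_{k>r}\sigma_k(Sv)_k^2\le\sigma_{r+1}^2|v|_{P^{-1}}^2.
\end{equation}
The process $z=Vx_r$ solves
\begin{equation}\label{lift}
dz=\Pi[Az+Bu+f(z)]\,dt+\sum_{i=1}^d\Pi N_iz(t-)\,dM_i,\qquad z(0)=0.
\end{equation}
Let $F(x)=Ax+f(x)-\frac c2x$. Since $K\ge0$ and $\Pi^\top Q\Pi\le Q$, conditions \eqref{lmi} and \eqref{Q2} yield, for all $x,z$ and $v=x-z$,
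\begin{equation}\label{key}
2\langle v,F(x)-F(z)\rangle_Q+\sum_{i,j}k_{ij}\langle\Pi N_iv,\Pi N_jv\rangle_Q\le-(c-c_0)|v|_Q^2-|Cv|^2.
\end{equation}
This is true for every $Q$-orthogonal projection $\Pi$.

\section{Error analysis of the reduced system}\label{sec:error}

Let $a_B$ be the spectral norm of $Q^{1/2}B$. With the constant $a_2$ of Lemma \ref{moments}, we set
\[
\Lambda=a_B\Big[2\tau\Big(|A|_Q+\frac c2+a_0\Big)+\frac{a_0}{a_1}(1+2\tau a_2)\Big].
\]

\begin{thm}\label{main}
Let $(P,Q)$ be admissible for $\cU$, let \eqref{growth} hold and let $\E|M(T)|^{\nu+1}<\infty$. Let $r<n$ and $u\in\cU$.
\begin{itemize}
\item[(a)] It holds that
\[
\|y-y_r\|\le2\big(\Lambda\sqrt\tau\,\sigma_{r+1}\big)^{1/2}\|u\|.
\]
\item[(b)] If $M$ is a Wiener process and $|u|\le U$ for a constant $U$, then
\[
\|y-y_r\|\le\Lambda_U\,\sigma_{r+1}\big(1+\log^+(1/\sigma_{r+1})\big)\|u\|.
\]
\end{itemize}
The constants $\Lambda$ and $\Lambda_U$ are independent of $P$, $r$ and $u$. They depend on $T$ only through an upper bound for $\tau$.
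\end{thm}

\begin{remark}
In contrast to \cite[Theorem 6.1]{red}, these bounds contain no solution of any system. In contrast to \cite[Corollary 6.2]{red} and \cite{redfull}, the pointwise condition on $P$ is replaced by \eqref{P2}. In exchange, we assume \eqref{growth} and a moment condition, and the constants depend on the system. If Gramians with \eqref{plus} and small HSVs exist, the earlier bounds can be smaller. Propositions \ref{rigid} and \ref{nodecay} show what prevents this in the cubic examples.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We split $x_-=x-z$ into the $Q$-orthogonal parts $\theta=\Pi x-z$ and $x_\perp=(I-\Pi)x$. By \eqref{sys} and \eqref{lift},
\[
d\theta=\Pi[Ax_-+f(x)-f(z)]\,dt+\sum_i\Pi N_ix_-(t-)\,dM_i.
\]
Since $|\theta|_Q^2=\langle\theta,x_-\rangle_Q$, the drift of $\e^{c(T-t)}|\theta|_Q^2$ is $\e^{c(T-t)}$ times
\begin{multline*}
2\langle x_--x_\perp,F(x)-F(z)\rangle_Q+\sum_{i,j}k_{ij}\langle\Pi N_ix_-,\Pi N_jx_-\rangle_Q\\
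\le-(c-c_0)|x_-|_Q^2-|y-y_r|^2+2|x_\perp|_Q|F(x)-F(z)|_Q,
\end{multline*}
where we used \eqref{key}. Set $J=2\|x_\perp\|_Q\|F(x)-F(z)\|_Q$, which is finite by Lemma \ref{moments}. We conclude that $\|y-y_r\|^2$, $(c-c_0)\|\theta\|_Q^2$ and $\e^{c(T-t)}\E|\theta(t)|_Q^2$ are all at most $J$. Together with \eqref{tail} and Lemma \ref{reach}, this gives
\begin{equation}\label{three}
\|y-y_r\|^2\le J,\qquad\|x_-\|_Q^2\le\tau J+\|x_\perp\|_Q^2,\qquad\|x_\perp\|_Q\le\sqrt\tau\,\sigma_{r+1}\|u\|.
\end{equation}

(a) Lemma \ref{moments}, applied to the projections $I$ and $\Pi$, yields $\|F(x)-F(z)\|_Q\le2\Lambda\|u\|$. The claim follows from \eqref{three}.

(b) Let $k\ge1$ be an integer, let $\Xi=\max\{|x|_Q,|z|_Q\}$, and let $\kappa_U$ be as in Lemma \ref{moments}. Below, $\kappa$ denotes constants with the dependencies allowed for $\Lambda_U$. Where $\Xi^{\nu-1}\le\e\kappa_Uk$, \eqref{growth} gives $|F(x)-F(z)|_Q\le\kappa k|x_-|_Q$. Elsewhere, $\Xi\ge1$ and
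\[
|F(x)-F(z)|_Q^2\le\kappa\,\Xi^{2\nu}\le\kappa(\e\kappa_Uk)^{-k}\,\Xi^{2\nu+k(\nu-1)}.
\]
Hence, \eqref{high} implies $\|F(x)-F(z)\|_Q\le\kappa(k\|x_-\|_Q+\e^{-k/2}\|u\|)$. We choose $k=1+\lceil2\log^+(1/\sigma_{r+1})\rceil$, so that $\e^{-k/2}\le\sigma_{r+1}$. By \eqref{three},
\[
J\le\kappa k\,\sigma_{r+1}\|u\|\big(\sqrt J+\sigma_{r+1}\|u\|\big).
\]
Therefore, $\sqrt J\le\kappa k\,\sigma_{r+1}\|u\|$ with a larger $\kappa$.
\end{proof}

\section{Application to reaction diffusion equations}\label{sec:rd}

\subsection{Model and results}

Let $n\ge3$, $L>0$, $h=L/(n+1)$ and $(\Delta v)_j=(v_{j+1}-2v_j+v_{j-1})/h^2$. We study the finite difference model of \cite[Section 7]{red},
\begin{equation}\label{rd}
dx_j=[(\Delta x)_j+\ff(x_j)]\,dt+x_j\,g(jh)^\top dw,\qquad j=1,\dots,n,
\end{equation}
with controlled boundary values $x_0=u_1$ and $x_{n+1}=u_2$. So $A$ is the Dirichlet Laplacian and $B=h^{-2}[e_1\ e_n]$. Throughout this section we assume the following.
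\begin{itemize}
\item $\ff$ is a polynomial of odd degree $\nu\ge3$ with negative leading coefficient and $\ff(0)=0$. It need not be an odd function.
\item $w$ is a standard Wiener process in $\R^d$, and $g$ is $\R^d$-valued and real analytic on $[0,L]$. A covariance matrix can be absorbed into $g$.
\item $|C|\le1$. This includes the spatial mean $y=\frac1n\sum_jx_j$ and the full state.
\end{itemize}

\begin{prop}\label{nodecay}
Let $y$ be the spatial mean and $c_1\ge0$. If $P,Q>0$ satisfy \eqref{lmi}, \eqref{Q2} and \eqref{plus}, then $\sigma_n\ge1/(4\sqrt2)$.
\end{prop}
\begin{proof}
By Proposition \ref{rigid}, $P$ and $Q$ are diagonal, so the HSVs are $\sqrt{P_{jj}Q_{jj}}$. From \eqref{lmi} we get $AP+PA\le-BB^\top$ and $AQ+QA\le-C^\top C$. Multiplying by $G=-A^{-1}$ from both sides gives
\[
2P_{jj}G_{jj}\ge|B^\top Ge_j|^2,\qquad2Q_{jj}G_{jj}\ge|CGe_j|^2.
\]
We have $G_{ij}=h^2i(n+1-j)/(n+1)$ for $i\le j$. Thus the two entries of $B^\top Ge_j$ sum to one, and $CGe_j=\frac{n+1}{2n}G_{jj}$. It follows that $P_{jj}Q_{jj}\ge1/32$.
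\end{proof}

Admissible Gramians behave quite differently. We fix $c_1,c_2,c$ and $\eta>0$, independent of $n$, with
\begin{equation}\label{const}
\cL(I)\le-\eta I,\qquad c_2>\max\ff',\qquad c\ge0,\qquad c>c_0.
\end{equation}
Such constants always exist, since $c_1=-(\eta+\max|g|^2)/2$ satisfies the first condition. For the data in \cite[Section 7]{red} with $L=1$, we have $A\le-9.37I$, $|g|^2\le16$ and $\max\ff'\le1$. There, we can take $c_1=1.2$, $c_2=1.1$, $\eta=0.3$ and $c=0$. From now on, constants depend only on $L,\ff,g,c_1,c_2,c,\eta$, and $\kappa$ may change from line to line.

Let $(Dv)_j=(v_{j+1}-v_j)/h$. The difference $(D^kv)_j$ uses the stencil $\{j,\dots,j+k\}$, whose \emph{depth} is $s(j,k)=\min\{j,n+1-j-k\}$. We introduce the weights
\[
\Omega_\ell(s)=\min\{h(s-4\ell)_+,\ \ell^{-1/2}\},\qquad\omega_{k,j}=\Omega_k(s(j,k)).
\]
For $R\ge1$, a symmetric matrix $X\ge0$ is defined by the finite sum
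\[
v^\top Xv=\sum_{k\ge1}\gamma_k\sum_j\omega_{k,j}^{2k}(D^kv)_j^2,\qquad\gamma_k=(R^kk!)^{-2}.
\]

\begin{thm}\label{decay}
Consider \eqref{rd} and assume \eqref{const}. There are constants $R,\epsilon,b,\kappa>0$, independent of $n$ and $T$, such that
\[
P=\frac2{\eta h^4}\big(I+\epsilon n^{-7}X\big)^{-1},\qquad Q=\frac1\eta I
\]
are admissible for $\cU=L^2_T$. For all $r<n$ and $u\in L^2_T$, they satisfy
\begin{align}
\sigma_{r+1}&\le\kappa n^6\exp\big(-2b\min\{r/\log n,\ r^{2/3}\}\big),\label{hsv}\\
\|y-y_r\|&\le\kappa n^{\nu+3}\exp\big(-b\min\{r/\log n,\ r^{2/3}\}\big)\|u\|.\label{err}
\end{align}
\end{thm}

\begin{thm}\label{lower}
Assume \eqref{const} and let $y$ be the spatial mean. Let $n$ be sufficiently large and $1\le r\le n^{1/3}$. Suppose that a system \eqref{rom} with arbitrary $V,W\in\R^{n\times r}$ has global solutions and satisfies $\|y-y_r\|\le\mathcal E\|u\|$ for all $T$ and $u\in L^2_T$. Then
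\[
\mathcal E\ge\kappa^{-1}n^{-3}\exp(-16\pi^2r/\log n).
\]
\end{thm}

\begin{remark}
For fixed $a>0$, BT reaches the accuracy $n^{-a}$ with $r=O(\log^2n)$, for all horizons and all amplitudes of the control. For the spatial mean and $a\ge4$, no projection method does so with $r=o(\log^2n)$. These statements are asymptotic, and we have not optimized the constants or the powers of $n$. They do not cover the particular Gramians computed in the experiments of \cite{red}.
\end{remark}

\subsection{Proof of Theorem \ref{decay}}

The nonlinearity enters through the following analyticity estimate, which is proved in Appendix \ref{app:reg}. Its right hand side is quadratic in the state, however large the control is.

\begin{prop}\label{reg}
There are constants $\kappa,\rho$ such that, for all $u\in L^2_T$, $t\le T$, $k\ge1$ and $j$ with $\omega_{k,j}>0$,
\[
\omega_{k,j}^{2k}\,\E\int_0^t\big[(D^kx)_j^2+(D^kf(x))_j^2\big]ds\le\kappa n^6(\rho^kk!)^2\,\E\int_0^t|x|^2ds.
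\]
\end{prop}

We also need the discrete Leibniz rule and a consequence of the analyticity of $g$. With $\varphi_k=k!/(k+1)^2$, $g_j=g(jh)$ and suitable constants $\kappa_g,\rho_0$, they read
\begin{equation}\label{leib}
(D^k(vz))_j=\sum_{l=0}^k\binom kl(D^lv)_j(D^{k-l}z)_{j+l},\qquad|(D^kg)_j|\le\kappa_g\rho_0^k\varphi_k.
\end{equation}

\emph{Step 1: $\cL(X)\le\kappa n^2I$ for large $R$.}
Let $m_{k,j}=\omega_{k,j}^{2k}$ for $k\ge1$, and $m_{0,j}=\gamma_0=1$. For $v\in\R^n$, set
\[
U_k=\gamma_k\sum_jm_{k,j}(D^kv)_j^2,\qquad H_k=\gamma_k\sum_jm_{k,j}(D^{k+1}v)_j^2,
\]
where the sums run over stencils in $\{1,\dots,n\}$. We claim that, for $k\ge1$,
\begin{equation}\label{weights}
m_{k,j}\le m_{k-1,j},\qquad(\Delta m_k)_j\le4k^2m_{k-1,j}.
\end{equation}
For $k\ge2$ and $|i-j|\le1$ we have $\omega_{k,i}\le\omega_{k-1,j}\le1$. With $\omega_{1,j}\le1$, this gives the first inequality. Further, $m_{k,j}=\Phi(\chi_j)$ with $\Phi(\xi)=\xi_+^{2k}$ and $\chi_j=\min\{h(s(j,k)-4k),k^{-1/2}\}$. The sequence $\chi$ is concave, with increments of modulus at most $h$. In the Taylor expansion of $\Phi$ at $\chi_j$, the first order terms therefore have a nonpositive sum. Moreover, $\Phi''\le4k^2m_{k-1,j}$ on the relevant range. This proves \eqref{weights}.

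Every sequence $\phi$ satisfies $2\phi_j(\Delta\phi)_j\le(\Delta\phi^2)_j-(D\phi)_j^2$. On the support of $m_k$, $k\ge1$, we have $D^kAv=\Delta D^kv$. Summation by parts and \eqref{weights} give
\[
2v^\top XAv\le\sum_{k\ge1}(4R^{-2}H_{k-1}-H_k),\qquad U_k\le R^{-2}H_{k-1}\quad(k\ge1).
\]
By \eqref{leib}, \eqref{weights} and Minkowski's inequality,
\[
\Big(\gamma_k\sum_jm_{k,j}|(D^k(vg))_j|^2\Big)^{1/2}\le\kappa_g\sum_{l=0}^k(\rho_0/R)^{k-l}\sqrt{U_l}.
\]
For $R\ge2\rho_0$, Young's convolution inequality thus bounds the noise part of $v^\top\cL(X)v$ by $4\kappa_g^2\sum_{l\ge0}U_l$. Altogether,
\[
v^\top\cL(X)v\le4\kappa_g^2|v|^2+\frac{4+4\kappa_g^2+2|c_1|}{R^2}\sum_{k\ge0}H_k-\sum_{k\ge1}H_k.
\]
We fix $R\ge2\max\{\rho,\rho_0\}$ such that the fraction is at most one. Since $H_0\le4h^{-2}|v|^2$, the assertion follows.
\smallskip

\emph{Step 2: admissibility.}
The conditions on $Q$ follow from \eqref{const}. Let $Y=I+\epsilon n^{-7}X$. By Step 1, $\cL(Y)\le-\frac\eta2I$ for small $\epsilon$. No stencil with positive weight contains $1$ or $n$, so $YB=B$. Using $BB^\top\le h^{-4}I$, we obtain
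\[
\cL(P^{-1})\le-\tfrac14\eta^2h^4I\le-P^{-1}BB^\top P^{-1}.
\]
Let $Z=\E\int_0^t|x|^2ds$. Summing Proposition \ref{reg} over $j$ and $k$, with $R\ge2\rho$, gives
\[
\E\int_0^t\big[x^\top Xx+f(x)^\top Xf(x)\big]ds\le\kappa n^7Z.
\]
Since $x^\top f(x)\le(\max\ff')|x|^2$, we conclude that
\[
\E\int_0^t\langle x,f(x)-c_2x\rangle_Y\,ds\le\big(\max\ff'-c_2+\epsilon\kappa(1+|c_2|)\big)Z.
\]
This is nonpositive for a small constant $\epsilon$, which proves \eqref{P2} for all $u\in L^2_T$.
\smallskip

\emph{Step 3: decay of the HSVs.}
Fix $k\ge1$. For $0\le l\le\log_2n$, the nodes $j$ with $2^l\le s(j,0)-4k<2^{l+1}$ can be divided into at most two intervals with at most $2^l$ nodes each. Every stencil of order $k$ within such an interval has $\omega_{k,j}\ge\bar\omega_l:=\min\{2^lh,k^{-1/2}\}$. We cut each interval into blocks $\mathcal I$ of consecutive nodes with $(|\mathcal I|-1)h\le\bar\omega_l/(2R)$. This needs at most $1+2R\max\{1,2^lh\sqrt k\}$ blocks per interval, and so at most $\kappa(\log n+\sqrt k)$ blocks in total.

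Consider the vectors $v$ that vanish at all nodes of depth at most $4k$ and at the first $\min\{k,|\mathcal I|\}$ nodes of each block. They form a subspace of codimension at most $\kappa'k(\log n+\sqrt k)$, with a constant $\kappa'$. In a block starting at $j$, $k$-fold summation yields
\[
v_{j+i}=h^k\sum_{i'=0}^{i-k}\binom{i-1-i'}{k-1}(D^kv)_{j+i'}.
\]
The kernel of this convolution has total mass $h^k\binom{|\mathcal I|-1}k\le(\bar\omega_l/(2R))^k/k!$. We apply Young's inequality and sum over the blocks to get $|v|^2\le4^{-k}v^\top Xv$. By the Courant--Fischer theorem,
\[
\sigma_{r+1}^2\le\kappa n^{11}4^{-k}\qquad\text{if }\kappa'k(\log n+\sqrt k)\le r<n.
\]
This also holds for $k=0$, because $Y\ge I$. The choice $k=\lfloor b'\min\{r/\log n,r^{2/3}\}\rfloor$ with a small constant $b'$ proves \eqref{hsv}.

Finally, \eqref{growth} holds with $a_0\le\kappa$ and $a_1^{-1}\le\kappa n^{(\nu-1)/2}$. Moreover, $a_B,|A|_Q,a_2\le\kappa n^2$ and $\tau\le1/(c-c_0)$. Hence $\Lambda\le\kappa n^{(\nu+7)/2}$, and \eqref{err} follows from Theorem \ref{main}(a).\qed

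\subsection{Proof of Theorem \ref{lower}}

We apply the control $\epsilon u$, where $u$ is deterministic with $u_2=0$, and divide both states by $\epsilon$. As $\epsilon\to0$, $f(\epsilon v)/\epsilon\to\ff'(0)v$ uniformly on balls. Stopping at the exit from a large ball and using Gronwall's lemma, we see that the rescaled states converge to those of the linearized systems, uniformly on $[0,T]$ in probability. By Fatou's lemma, the error bound holds for the linearized systems. By Jensen's inequality, it holds for their means, which solve deterministic linear systems.

After multiplication by $\e^{-ct/2}$, the large system has the matrix $A+(\ff'(0)-c/2)I$. This is negative definite, because $\ff'(0)-c/2<c_1$. The system is approximated with $L^2(0,\infty)$ gain at most $\mathcal E$ by a linear system of order $r$, whose Hankel operator has rank at most $r$. Therefore, $\mathcal E$ is at least the $(r+1)$th singular value of the Hankel operator $\mathcal H$ of the large system, as in \cite{glover}.

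Let $\vartheta_k=k\pi/(2n+2)$. In the sine basis, we find that $\mathcal H$ has the kernel $\sum_{k\le n,\ k\text{ odd}}\alpha_k\e^{-\mu_k(t+s)}$, where
\[
\alpha_k=\frac{4(n+1)}{nL^2}\cos^2\vartheta_k,\qquad\mu_k=\frac4{h^2}\sin^2\vartheta_k+\frac c2-\ff'(0).
\]
Set $\delta=\log n/(16r)$. For $i=0,\dots,r$, let $k_i$ be the smallest odd integer not below $\sqrt n\,\e^{4i\delta}$. For large $n$, we have $k_{i+1}/k_i\ge\e^{2\delta}$. On the range $\sqrt n\le k\le n^{3/4}+2$, which contains all $k_i$, we also have $d\log\mu_k/d\log k\ge1/2$ and $\alpha_k/(2\mu_k)\ge\kappa^{-1}n^{-2}$. In particular, $\lambda_i=\mu_{k_i}$ satisfies $\lambda_{i+1}/\lambda_i\ge\e^\delta$.

All terms of $\mathcal H$ are positive semidefinite. Keeping only the selected ones gives $\mathcal E\ge\kappa^{-1}n^{-2}\lambda_{\min}(\Gamma)$, where $\Gamma_{il}=2\sqrt{\lambda_i\lambda_l}/(\lambda_i+\lambda_l)$ is the Gram matrix of the normalized exponentials. By Cauchy's determinant formula,
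\[
(\Gamma^{-1})_{ii}=\prod_{l\ne i}\Big(\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}\Big)^2\le\exp\Big(4\int_0^\infty\log\coth\frac{s\delta}2\,ds\Big)=\e^{\pi^2/\delta}.
\]
Thus $\lambda_{\min}(\Gamma)\ge1/\operatorname{tr}(\Gamma^{-1})\ge n^{-1}\e^{-\pi^2/\delta}$, and the claim follows.\qed

\appendix
\section{Supporting lemmas}

\begin{lem}\label{moments}
Let $Q$ satisfy \eqref{lmi} and \eqref{Q2}, let \eqref{growth} hold and let $\E|M(T)|^{\nu+1}<\infty$. There is a constant $a_2$, depending only on $A,N_i,Q,a_0,\nu$ and the law of $M$, with the following property. For every $Q$-orthogonal projection $\Pi$ and $u\in L_T^2$, the solution of \eqref{lift} satisfies
\[
\|z\|_Q\le2\tau a_B\|u\|,\qquad a_1\big\||z|_Q^\nu\big\|\le a_B(1+2\tau a_2)\|u\|,\qquad\|F(z)\|_Q\le\Lambda\|u\|.
\]
For a Wiener process we can take $a_2=|A|_Q+a_0+\nu a_N/2$, where $a_N=\max_{|v|_Q=1}\sum_{i,j}k_{ij}\langle N_iv,N_jv\rangle_Q$. If, in this case, $|u|\le U$, then
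\begin{equation}\label{high}
\E\int_0^T\e^{c(T-t)}|z|_Q^{2\nu+k(\nu-1)}dt\le(\kappa_Uk)^k\|u\|^2,\qquad k=1,2,\dots,
\end{equation}
where $\kappa_U\ge1$ is independent of $\Pi$, $k$ and $u$, and depends on $T$ only through a bound for $\tau$.
\end{lem}
\begin{proof}
We have $z=\Pi z$. By \eqref{key}, the drift of $\e^{c(T-t)}|z|_Q^2$ is at most
\[
\e^{c(T-t)}\big[-(c-c_0)|z|_Q^2+2a_B|z|_Q|u|\big].
\]
Localization and Gronwall's lemma show that $\|z\|_Q<\infty$. Both $\e^{c(T-t)}\E|z(t)|_Q^2$ and $(c-c_0)\|z\|_Q^2$ are then at most $2a_B\|z\|_Q\|u\|$. This is the first bound.

The Hessian of $|z|_Q^{\nu+1}$ is bounded by a multiple of $|z|_Q^{\nu-1}$, and the L\'evy measure integrates $|\xi|^2+|\xi|^{\nu+1}$. By Taylor's formula, the noise therefore contributes at most a multiple of $|z|_Q^{\nu+1}$ to the drift of $|z|_Q^{\nu+1}$, uniformly in $\Pi$. For a suitable $a_2$, the drift of $|z|_Q^{\nu+1}/(\nu+1)$ is thus at most
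\[
-a_1|z|_Q^{2\nu}+|z|_Q^\nu(a_2|z|_Q+a_B|u|)\le-\frac{a_1}2|z|_Q^{2\nu}+\frac{(a_2|z|_Q+a_B|u|)^2}{2a_1}.
\]
Multiplying the process by $\e^{c(T-t)}$ only adds a nonpositive term. So $a_1\||z|_Q^\nu\|\le a_2\|z\|_Q+a_B\|u\|$, which gives the second bound. The third one follows from \eqref{growth}.

For a Wiener process and $p\ge2$, the drift of $|z|_Q^p/p$ is at most
\[
\big(|A|_Q+a_0+\tfrac{p-1}2a_N\big)|z|_Q^p-a_1|z|_Q^{p+\nu-1}+a_B|z|_Q^{p-1}|u|.
\]
This gives the stated value of $a_2$. Let $I_p=\||z|_Q^{p/2}\|^2$. Since $|z|_Q^{p-1}|u|\le|z|_Q^p+U^{p-2}|u|^2$, we obtain $I_{p+\nu-1}\le\kappa(pI_p+U^{p-2}\|u\|^2)$ with $\kappa$ independent of $p$. Iterating from $p=2\nu$ proves \eqref{high}.
\end{proof}

In the next two lemmas, $t>0$ and $Z>0$ are fixed and $[v]_p=(Z^{-1}\E\int_0^t|v|^pds)^{1/p}$. All processes are progressively measurable.

\begin{lem}\label{kato}
Let $p\ge2$ and let the scalar process $v$ satisfy $v(0)=0$ and
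\[
dv=\big[h^{-2}(v_+-2v+v_-)+\alpha-\alpha'\big]dt+\varsigma^\top dw.
\]
Suppose that $v\alpha'\ge0$ and that $[\,\cdot\,]_p$ is finite for $v,v_\pm,\alpha,\varsigma$. Then
\[
\big[|v|^{p-1}\alpha'\big]_1\le[v]_p^{p-1}\Big(\frac{[v_+]_p-2[v]_p+[v_-]_p}{h^2}+[\alpha]_p\Big)+\frac p2[v]_p^{p-2}[\varsigma]_p^2.
\]
\end{lem}
\begin{proof}
Apply It\^o's formula to $|v|^p/p$, take expectations and drop $\E|v(t)|^p\ge0$. Then use H\"older's inequality in the terms containing $v_\pm$, $\alpha$ and $\varsigma$.
\end{proof}

\begin{lem}\label{grad}
Let $p\ge2$, $\bar s\in\mathbb N$ and $\delta=\bar sh$. Let $v_i$, $j+1-\bar s\le i\le j+\bar s$, be processes with $v_i(0)=0$ and $[v_i]_p\le\mathsf V$. For the inner indices $j+1-\bar s<i<j+\bar s$, suppose that
\[
dv_i=[(\Delta v)_i+\alpha_i]\,dt+\varsigma_i^\top dw,\qquad[\alpha_i]_p\le\mathsf A.
\]
Suppose also that $[(D\varsigma)_i]_p\le\mathsf B$ whenever $i$ and $i+1$ are inner. Then
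\[
[(Dv)_j]_p\le4\mathsf V/\delta+2\delta(\mathsf A+\sqrt p\,\mathsf B).
\]
For $\bar s=1$, this holds with $\mathsf A=\mathsf B=0$.
\end{lem}
\begin{proof}
Let $\tilde v_s=v_{j+s}-v_{j+1-s}$, $\mu_s=[\tilde v_s]_p$ for $1\le s\le\bar s$, and $\mu_0=0$. For $1\le s<\bar s$, the process $\tilde v_s$ solves a discrete heat equation in $s$. Its source has norm at most $2\mathsf A$ and its noise coefficient has norm at most $2sh\mathsf B$. If $\mu_s>0$, Lemma \ref{kato} gives
\[
-(\Delta\mu)_s\le2\mathsf A+2p(sh)^2\mathsf B^2/\mu_s.
\]
For $s=1$ we used $\tilde v_0=-\tilde v_1$ and took $v_-=0$, $\alpha'=h^{-2}\tilde v_1$.

Let $\Gamma>2\mathsf V/\delta+\delta(\mathsf A+\sqrt p\,\mathsf B)$ and $\psi_s=\Gamma sh(2-sh/\delta)$. Then $\psi_s\ge\Gamma sh$ and $-\Delta\psi=2\Gamma/\delta$, and $\psi\ge\mu$ at $s=0,\bar s$. At a positive maximum of $\mu-\psi$ we would have
\[
2\Gamma/\delta\le-(\Delta\mu)_s\le2\mathsf A+2p\delta\mathsf B^2/\Gamma\le2\mathsf A+2\sqrt p\,\mathsf B,
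\]
which contradicts the choice of $\Gamma$. Hence $[(Dv)_j]_p=\mu_1/h\le2\Gamma$, and we let $\Gamma$ decrease to its lower bound.
\end{proof}

\section{Proof of Proposition \ref{reg}}\label{app:reg}

Let $Z=\E\int_0^t|x|^2ds$. This is finite by Lemma \ref{moments}, and we may assume that it is positive. Then $[x_j]_2\le1$ for $1\le j\le n$. We fix the order $\ell\ge1$ for which the estimate is to be shown and set
\[
\beta=\frac2{\nu-1}\le1,\qquad q=2+4\ell(\nu-1)\le4\nu\ell,\qquad q_k=\frac q{(\nu-1)k+1}.
\]
Note that $q_{\ell+1}\ge2$. A stencil of depth $s\ge4\ell+1$ is called \emph{interior}, and $\omega=\Omega_\ell(s)\in(0,1]$ is called its weight. Substencils have at least the same weight.
\smallskip

\emph{Step 1: there is a constant $\kappa_0\ge1$ with $[x_j]_p\le\kappa_0\omega^{-\beta}$ for interior nodes and $2\le p\le q$.}
There are $b_0,b_1>0$ with $v\ff(v)\le b_0v^2-b_1|v|^{\nu+1}$. We apply Lemma \ref{kato} with $\alpha=b_0x_j$ and $\alpha'=b_0x_j-\ff(x_j)$. With $\mu_j=[x_j]_p$ and $b_2=b_0+\max|g|^2$, we get
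\begin{equation}\label{ko}
b_1[x_j]_{p+\nu-1}^{p+\nu-1}\le\mu_j^{p-1}(\Delta\mu)_j+b_2p\,\mu_j^p
\end{equation}
at nodes of depth at least two, provided $\mu_j$ and $\mu_{j\pm1}$ are finite. Let $p_i=2+i(\nu-1)$. By induction over $i\le4\ell$, \eqref{ko} yields $[x_j]_{p_i}^{p_i}\le(\kappa(h^{-2}+\ell))^i$ at nodes of depth at least $i+1$.

From now on, let $p=q=p_{4\ell}$. Since $4\ell/q\le\beta/2$, we have
\begin{equation}\label{crude}
\mu_j\le\kappa(h^{-\beta}+\ell^{\beta/2})
\end{equation}
at interior nodes. By interpolation, $\mu_j\le\max\{[x_j]_2,[x_j]_{q+\nu-1}\}$. At nodes of depth at least $4\ell+2$ with $\mu_j>1$, \eqref{ko} therefore implies
\begin{equation}\label{ell}
b_1\mu_j^\nu\le(\Delta\mu)_j+4\nu b_2\ell\mu_j.
\end{equation}
On the interior nodes, we compare $\mu$ with
\[
\psi_j=R_0\big[\ell^{\beta/2}+(h(j-4\ell))^{-\beta}+(h(n+1-j-4\ell))^{-\beta}\big],\qquad R_0\ge1.
\]
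For large $R_0$, \eqref{crude} gives $\mu\le\psi$ at depth $4\ell+1$. For $\xi\ge2h$, the second difference quotient of $\xi^{-\beta}$ is at most $16\xi^{-\beta-2}=16\xi^{-\beta\nu}$. At greater depth we hence have $\Delta\psi\le16R_0^{1-\nu}\psi^\nu$, and also $\ell\le(\psi/R_0)^{\nu-1}$. At a positive maximum of $\mu-\psi$, we have $\Delta\mu\le\Delta\psi$ and $\mu>\psi\ge1$. Then \eqref{ell} gives $b_1\le(16+4\nu b_2)R_0^{1-\nu}$, which is false for a large constant $R_0$. Thus $\mu_j\le\psi_j\le3R_0\omega^{-\beta}$. Interpolation with $[x_j]_2\le1$ covers the remaining $p$.
\smallskip

\emph{Step 2: products.}
Let $E_k(\omega)=\kappa_0\omega^{-\beta}(\rho/\omega)^k\varphi_k$, with $\rho\ge\rho_0$ to be chosen. We will show for $0\le k\le\ell$ that
\begin{equation}\label{ind}
[(D^kx)_j]_p\le E_k(\omega)\qquad\text{for all interior stencils of order $k$ and }2\le p\le q_k.
\end{equation}
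Step 1 is the case $k=0$. Suppose that \eqref{ind} holds up to order $k$. We first note that
\begin{equation}\label{conv}
\sum_{i=0}^k\binom ki\varphi_i\varphi_{k-i}=\frac{k!}{(k+2)^2}\sum_{i=0}^k\Big(\frac1{i+1}+\frac1{k-i+1}\Big)^2\le7\varphi_k.
\end{equation}
Let $1\le l\le\nu$ and $2\le p\le q_{k+1}$. By \eqref{leib}, $D^k(x^l)$ is a multinomial sum of products of differences of orders $k_1+\dots+k_l=k$, taken on substencils. We use H\"older's inequality with the exponents
\[
p\,\frac{(\nu-1)k+l}{(\nu-1)k_i+1}\in[2,q_{k_i}],\qquad i=1,\dots,l.
\]
With \eqref{conv}, this gives $[(D^k(x^l))_j]_p\le(7\kappa_0\omega^{-\beta})^{l-1}E_k(\omega)$. Since $\beta(l-1)\le2$, we obtain
\begin{equation}\label{nonl}
[(D^kf(x))_j]_p\le\kappa_1\omega^{-2}E_k(\omega),\qquad2\le p\le q_{k+1},
\end{equation}
with a constant $\kappa_1$ that does not depend on $\rho$.
\smallskip

\emph{Step 3: the induction step.}
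Let $k<\ell$ and $2\le p\le q_{k+1}$. Let $\Theta$ be the maximum of $[(D^{k+1}x)_j]_p/E_{k+1}(\omega)$ over the interior stencils of order $k+1$. It is finite by Step 1. Suppose that $\Theta>1$. By \eqref{leib} and \eqref{conv},
\begin{equation}\label{noise}
[(D^{k+1}(xg))_i]_p\le7\kappa_g\Theta E_{k+1}(\omega')
\end{equation}
on every interior stencil of order $k+1$ and weight $\omega'$.

Let the maximum be attained at $j$, with weight $\omega$. For $\epsilon_0\in(0,\frac12]$, we apply Lemma \ref{grad} to
\[
v=D^kx,\qquad\alpha=D^kf(x),\qquad\varsigma=D^k(xg),\qquad\bar s=\Big\lceil\frac{\epsilon_0\omega}{(k+1)h}\Big\rceil.
\]
Then $\delta\ge\epsilon_0\omega/(k+1)$, and $\delta\le2\epsilon_0\omega/(k+1)$ unless $\bar s=1$. All stencils involved have depth at least $s(j,k+1)-(\bar s-1)$. They are thus interior, with weights $\omega'\ge\omega(1-\frac1{2(k+1)})$. By Bernoulli's inequality, $(\omega/\omega')^{k+3}\le8$. In view of \eqref{ind}, \eqref{nonl} and \eqref{noise}, we can take $\mathsf V=8E_k(\omega)$ and, if $\bar s\ge2$,
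\[
\mathsf A=8\kappa_1\omega^{-2}E_k(\omega),\qquad\mathsf B=56\kappa_g\Theta E_{k+1}(\omega).
\]
Moreover, $\sqrt p\le2\sqrt{\nu\ell}\le2\sqrt\nu/\omega$ and $(k+1)E_k(\omega)/\omega\le4E_{k+1}(\omega)/\rho$. After division by $E_{k+1}(\omega)$, Lemma \ref{grad} gives
\[
\Theta\le\frac{128(\epsilon_0^{-1}+\kappa_1)}\rho+448\sqrt\nu\,\kappa_g\epsilon_0\,\Theta.
\]
We choose $\epsilon_0$ with $448\sqrt\nu\kappa_g\epsilon_0\le\frac12$ and then $\rho\ge256(\epsilon_0^{-1}+\kappa_1)$. These choices are independent of $k,\ell,n,t$ and $u$. They lead to $\Theta\le1$, a contradiction. This proves \eqref{ind}.

Finally, we take $k=\ell$ and $p=2$ in \eqref{ind} and \eqref{nonl}. Then $\omega=\omega_{\ell,j}$ and
\[
\omega^{2\ell}\big([(D^\ell x)_j]_2^2+[(D^\ell f(x))_j]_2^2\big)\le\kappa\omega^{-6}(\rho^\ell\ell!)^2.
\]
A positive weight is at least $\min\{h,n^{-1/2}\}$, so $\omega^{-6}\le\kappa n^6$. This is the assertion.\qed

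\begin{thebibliography}{99}
\bibitem{bg} I.~Babu\v ska and B.~Q. Guo. Regularity of the solution of elliptic problems with piecewise analytic data. Part I. \emph{SIAM J. Math. Anal.}, 19:172--203, 1988.
\bibitem{bdc} P.~Benner, T.~Damm, and Y.~R. Rodriguez~Cruz. Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems. \emph{IEEE Trans. Autom. Control}, 62:782--791, 2017.
\bibitem{besselink} B.~Besselink, N.~van~de Wouw, J.~M.~A. Scherpen, and H.~Nijmeijer. Model reduction for nonlinear systems by incremental balanced truncation. \emph{IEEE Trans. Autom. Control}, 59:2739--2753, 2014.
\bibitem{brandt} A.~Brandt. Interior estimates for second-order elliptic differential (or finite-difference) equations via the maximum principle. \emph{Israel J. Math.}, 7:95--121, 1969.
\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39:1115--1193, 1984.
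\bibitem{gb} W.~Gui and I.~Babu\v ska. The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension, I--III. \emph{Numer. Math.}, 49:577--683, 1986.
\bibitem{gk} I.~Gy\"ongy and N.~V. Krylov. On stochastic equations with respect to semimartingales I. \emph{Stochastics}, 4:1--21, 1980.
\bibitem{kawano} Y.~Kawano. Controller reduction for nonlinear systems by generalized differential balancing. arXiv:2111.03209, 2021.
\bibitem{keller} J.~B. Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.}, 10:503--510, 1957.
\bibitem{kv} K.~Kunisch and S.~Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. \emph{Numer. Math.}, 90:117--148, 2001.
\bibitem{mw} A.~Moinat and H.~Weber. Local bounds for stochastic reaction diffusion equations. arXiv:1808.10401, 2018.
\bibitem{moore} B.~Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. \emph{IEEE Trans. Autom. Control}, 26:17--32, 1981.
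\bibitem{mn} C.~B. Morrey and L.~Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10:271--290, 1957.
\bibitem{opmeer} M.~R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. In \emph{Proc. European Control Conference}, pages 1183--1188, 2015.
\bibitem{osserman} R.~Osserman. On the inequality $\Delta u\ge f(u)$. \emph{Pacific J. Math.}, 7:1641--1647, 1957.
\bibitem{penzl} T.~Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Syst. Control Lett.}, 40:139--144, 2000.
\bibitem{red} M.~Redmann. Model reduction for stochastic systems with nonlinear drift. arXiv:2301.13722, 2023.
\bibitem{redfull} M.~Redmann. Model reduction for fully nonlinear stochastic systems. arXiv:2508.02263, 2025.
\bibitem{redtree} M.~Redmann. Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction. arXiv:2607.07841, 2026.
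\end{thebibliography}

\end{document}
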